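# The Lifetime of Explicit Schemes for Diffusions in $\mathbb{R}^1$ with Superlinear Power Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit schemes with a fixed step $\Delta$ can diverge for ergodic diffusions whose volatility grows faster than linearly. We determine how long this takes for scalar equations with regular coefficients, positive volatility of order $|x|^\gamma$, $\gamma>1$, and scale function of order $|x|^\nu$, $\nu>0$. For a class of schemes containing those of Euler, Milstein and Platen, the probability of blow-up before a fixed time is asymptotic to a positive multiple of $\Delta^{\nu/(2\gamma-2)}$. The blow-up time, multiplied by the same power of $\Delta$, is asymptotically exponential. When the exponent is below one, it is also the exact weak order for smooth test functions with compact support, and we identify the leading error term.

**Key Words**

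Diffusion Processes, Volatility Induced Stationarity, Euler Scheme, Blow-Up Time, Weak Error, Strict Local Martingales.

## 1 Introduction

Consider the scalar Itô stochastic differential equation (SDE)

$$dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad X_0=x,\tag{1}$$

where $W$ is a Wiener process, $x$ is a constant and $b>0$. We are interested in ergodic equations whose volatility grows faster than linearly. A basic example is

$$dX_t=(1+X_t^2)\,dW_t.\tag{2}$$

Here the volatility alone brings the process back from large values, an effect known as volatility induced stationarity (Conley et al., 1997).

Nicolau (2004) uses (2) to motivate simulation from the transition distribution. He states that the Euler scheme for (2) tends to infinity with probability one; the results of Richter (2002) that he reproduces give divergence with positive probability. He also reports similar failures in simulations of the Milstein and Platen schemes. These statements concern an infinite horizon. On a finite horizon the Euler scheme converges pathwise as the step tends to zero (Gyöngy, 1998). This leaves a practical question: *how long does such a scheme run before it blows up, and how much is gained by a smaller step or a scheme of higher order?*

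Earlier work gives one-sided bounds. Mattingly et al. (2002) prove divergence with positive probability for a cubic drift. For a large class of superlinear equations, Hutzenthaler et al. (2011) find events of probability at least $c^{-n^c}$ on which the $n$-step Euler approximation is doubly exponentially large. Hutzenthaler and Jentzen (2015) obtain, under Lyapunov conditions, polynomial upper bounds for the probability of leaving a region that grows with $n$. For additive noise, under an exponential Lyapunov condition, Johnston (2026) proves a stretched exponential upper bound. This supports the proposal of Milstein and Tretyakov (2005) to discard explosive paths.

Closest to our setting, Jacquier (2026) treats driftless strict local martingales on a half-line. He bounds the strong error of an Euler scheme killed below the level at which it becomes unstable, and leaves the weak rate for bounded test functions open. We know of no earlier asymptotic formula for the blow-up probability or the blow-up time of these schemes.

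In this article we obtain both, assuming that $b(x)\sim\sigma|x|^\gamma$ and $2xa(x)/b^2(x)\to1-\nu$, with $\gamma>1$, $\nu>0$ and the regularity stated in Section 2. The blow-up probability has exact order $\Delta^{\nu/(2\gamma-2)}$ and the lifetime has the reciprocal order. Within our class, the choice of scheme affects only the constants.

We also find a term of the same order in the weak error. For (2) it limits the weak order to exactly $1/2$, even for the second order weak Taylor scheme. Other scalar elliptic equations with polynomial coefficients give arbitrarily small orders. Slow weak convergence was known for degenerate multidimensional equations (Hairer et al., 2015).

The proofs match the diffusion with a rescaled Markov chain at the level where the scheme loses stability. Tanaka (2026) uses a rescaled Euler chain of the same form, with exponent below one, at a zero of the volatility. Our power-type Lyapunov functions follow the method of Lamperti (1960), and the weak error is decomposed as in Talay and Tubaro (1990).

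Section 2 states the results and Section 3 works out examples. Appendix 1 collects facts about the diffusion, and appendices 2 and 3 contain the proofs.

## 2 Blow-up probability, lifetime and weak error through a rescaled chain

Write $\langle x\rangle=(1+x^2)^{1/2}$. We assume that, for some $\gamma>1$ and $\sigma,\nu,c,C>0$:

**(A1)** $a,b\in C^2(\mathbb R)$, $b>0$, and for $j=0,1,2$,
$$|a^{(j)}(x)|\le C\langle x\rangle^{2\gamma-1-j},\qquad |b^{(j)}(x)|\le C\langle x\rangle^{\gamma-j}.$$

**(A2)** As $|x|\to\infty$, $b(x)\sim\sigma|x|^\gamma$ and $2xa(x)/b^2(x)=1-\nu+O(|x|^{-c})$.

A zero or linear drift gives $\nu=1$. Put $q=2\gamma-2$. The process is ergodic, and its stationary density satisfies

$$\bar p(x)\sim\bar p_\pm|x|^{-\nu-q-1},\qquad x\to\pm\infty,\tag{3}$$

for constants $\bar p_\pm>0$. For a step $\Delta\in(0,1]$ define

$$R=(\sigma^2\Delta)^{-1/q},\qquad \delta(x)=(\langle x\rangle/R)^{q/2}=\sigma\sqrt\Delta\,\langle x\rangle^{\gamma-1}.$$

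A typical step from $x$ has size $\langle x\rangle\delta(x)$, up to constants. Thus $R$ is the level at which a step becomes comparable to the position.

Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables. We consider schemes

$$\tilde X_{i+1}=\Psi_\Delta(\tilde X_i,Z_{i+1}),\qquad \Psi_\Delta(x,z)=x+a(x)\Delta+b(x)\sqrt\Delta\,z+\rho_\Delta(x,z),\tag{4}$$

with $\tilde X_0=x$. Here $\rho_\Delta$ is a polynomial in $z$ with Borel coefficients, of degree at most a fixed $d\ge1$. We assume the following, with constants independent of $x$ and $\Delta$.

**(B1)** If $\delta=\delta(x)\le1$, then $\rho=\rho_\Delta(x,Z)$ satisfies
$$E\rho^2\le C\langle x\rangle^2\delta^4,\qquad |E[Z\rho]|\le C\langle x\rangle\delta^3,\qquad |E\rho|\le C\langle x\rangle\delta^4.$$

**(B2)** $\operatorname{Var}\Psi_\Delta(x,Z)\ge c\,b^2(x)\Delta$ for all $x$.

**(B3)** As $\Delta\to0$, $R^{-1}\Psi_\Delta(Ry,z)$ converges to a continuous function $\Psi(y,z)$, locally uniformly in $y\ne0$ and $z$.

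The Euler, Milstein and Platen schemes (Kloeden and Platen, 1999) correspond to

$$\rho_\Delta=0,\qquad \rho_\Delta=\tfrac12bb'\Delta(z^2-1),\qquad \rho_\Delta=\tfrac12\sqrt\Delta\,\big[b(x+a\Delta+b\sqrt\Delta)-b(x)\big](z^2-1).$$

For these, (B1) and (B2) follow from (A1) and the orthogonality of $1$, $Z$ and $Z^2-1$. Condition (B3) holds because $b(Ry)/(\sigma R^\gamma)\to|y|^\gamma$ locally uniformly on $\mathbb R$. Away from zero the first derivatives converge too, since the second derivatives are locally bounded.

The limit in (B3) defines the *rescaled chain* $Y_{i+1}=\Psi(Y_i,Z_{i+1})$, where

$$\Psi(y,z)=y+\tfrac{1-\nu}2\,y|y|^q+|y|^\gamma z+\rho(y,z)\tag{5}$$

and $\rho(y,z)=\lim R^{-1}\rho_\Delta(Ry,z)$. By (B2), $\Psi(y,\cdot)$ is a non-constant polynomial. The transition laws therefore have no atoms, and the chain never visits zero.

For $Y_0=y\ne0$, let $h(y)$ be the probability that $|Y_i|\to\infty$. Let $h_\pm(y)$ be the probability that $Y_i\to0$ with $\pm Y_i>0$ for all large $i$.

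**Proposition 1** *Under (A1)–(A2) and (B1)–(B3), $h+h_++h_-=1$, and the following limits exist:*

$$\kappa_\pm=\lim_{y\downarrow0}\frac{h(\pm y)}{y^\nu}\in(0,\infty),\qquad \chi_\pm=\lim_{y\downarrow0}\frac{h_\mp(\pm y)}{y^\nu}\in[0,\infty).$$

**Proof.** Given in appendix 2.

These four numbers describe the scheme. The diffusion enters through

$$D_\pm(t)=\lim_{\ell\to\infty}\ell^\nu\,P_x\Big(\sup_{s\le t}(\pm X_s)\ge\ell\Big).\tag{6}$$

In appendix 1 we show that these limits exist, are continuous in $t$, and are positive for $t>0$.

Choose thresholds $K_\Delta$ with $K_\Delta/R\to\infty$ and $\Delta\log K_\Delta\to0$, for instance $K_\Delta=R^2$. The *blow-up time* is

$$\zeta=\Delta\inf\{i:|\tilde X_i|\ge K_\Delta\}.$$

The results do not depend on the choice of $K_\Delta$. By Lemma 3 below, with conditional probability tending to one, $|\tilde X_i|$ at least doubles at every step after time $\zeta$.

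**Proposition 2** *Under (A1)–(A2) and (B1)–(B3), $|\tilde X_i|\to\infty$ almost surely for every $\Delta\in(0,1]$. For fixed $x$ and $T>0$, as $\Delta\to0$,*

$$P_x(\zeta\le T)\sim\big[\kappa_+D_+(T)+\kappa_-D_-(T)\big]\,(\sigma^2\Delta)^{\nu/q}.\tag{7}$$

**Proof.** Given in appendix 3.

**Proposition 3** *Under the same assumptions, for fixed $x$ and as $\Delta\to0$, the variable $(\sigma^2\Delta)^{\nu/q}\zeta$ converges in distribution, with all moments, to the exponential law with rate*

$$\Lambda=\tfrac12\nu\sigma^2(\kappa_+\bar p_++\kappa_-\bar p_-).\tag{8}$$

**Proof.** Given in appendix 3.

We turn to the weak error. For $f\in C^4$ with compact support, put $u(t,x)=E_xf(X_t)$ and $u_\pm(t)=\lim_{x\to\pm\infty}u(t,x)$. These limits exist by Lemma 2.

**Proposition 4** *Under the same assumptions, fix $x$, $T>0$ and $f\in C^4$ with compact support. For $\Delta=T/n\to0$,*

$$E_xf(\tilde X_n)-E_xf(X_T)=-\big(\Gamma(f)+o(1)\big)(\sigma^2\Delta)^{\nu/q}+O(\Delta),\tag{9}$$

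*where*

$$\Gamma(f)=\sum_\pm\int_0^T\Big\{\kappa_\pm u_\pm(T-t)+\chi_\pm\big[u_\pm(T-t)-u_\mp(T-t)\big]\Big\}\,dD_\pm(t).\tag{10}$$

*Moreover $\Gamma(f)>0$ for some $f\in C^\infty$ with compact support. Hence the weak order on these test functions is exactly $\nu/q$ if $\nu<q$, and at least one otherwise.*

**Proof.** Given in appendix 3.

Remarks:

(i) For the Euler, Milstein and Platen schemes, $\kappa_\pm$ and $\chi_\pm$ depend on the equation only through $\gamma$ and $\nu$. For the first two, symmetry gives $\kappa_+=\kappa_-$. We have no closed form for these constants.

(ii) If $a=0$, the $D_\pm$ are the tails of the running extrema that distinguish a strict local martingale from a martingale (Elworthy et al., 1999). By (7), they also determine how often the scheme blows up.

(iii) The first term in (10) accounts for paths that the scheme loses and the diffusion would have brought back. The second accounts for paths that return from level $R$ with the wrong sign.

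(iv) The assumptions exclude equations on a half-line, and equations whose drift dominates $b^2(x)/|x|$, such as $dX_t=-X_t^3dt+dW_t$.

## 3 Examples

Our first example is equation (2) with $X_0=0$. Here $\gamma=q=2$, $\sigma=\nu=1$ and $\bar p_\pm=2/\pi$. The rescaled Euler chain is $Y_{i+1}=Y_i+Y_i^2Z_{i+1}$, and we write $\kappa=\kappa_\pm$ for its constant.

The functions $D_\pm$ can be computed from Lemma 1. For $\lambda>1/2$ and $\omega=\sqrt{2\lambda-1}$, the solution of $\frac12b^2\psi''=\lambda\psi$ that is bounded at $-\infty$ and asymptotic to $x$ at $+\infty$ is

$$\psi^+(x)=\sqrt{1+x^2}\;\frac{\sinh\big(\omega(\arctan x+\pi/2)\big)}{\sinh\omega\pi}.$$

Therefore

$$\int_0^\infty e^{-\lambda t}\,dD_\pm(t)=\frac1{2\cosh(\omega\pi/2)}=\tfrac12E\,e^{-(\lambda-1/2)S},$$

where $S$ is the exit time of $W$ from $(-\pi/2,\pi/2)$. The classical series for the density of $S$, followed by Jacobi's identity, gives

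$$D_\pm'(t)=\frac1\pi\sum_{j\ge0}(-1)^j(2j+1)e^{-2j(j+1)t}=\frac1\pi\prod_{j\ge1}(1-e^{-4jt})^3.$$

For the Euler scheme we obtain

$$P(\zeta\le T)\sim\frac{2\kappa\sqrt\Delta}{\pi}\int_0^T\prod_{j\ge1}(1-e^{-4jt})^3\,dt,\qquad E\zeta\sim\frac{\pi}{2\kappa\sqrt\Delta}.$$

If $\Delta\to0$ and $T\sqrt\Delta\to t$, a path survives until time $T$ with limiting probability $e^{-2\kappa t/\pi}$. A long path with a prescribed chance of survival thus takes a number of steps of order $T^3$. Sampling from the transition distribution takes a number of steps proportional to $T$.

The Milstein and Platen schemes have the same exponents. So does the simplified second order weak Taylor scheme, for which

$$\rho_\Delta=x(1+x^2)\Delta(z^2-1)+\tfrac12(1+x^2)^2\Delta^{3/2}z$$

and (B1)–(B3) are immediate. All four schemes have weak order exactly $1/2$ on (2).

Our second example is

$$dX_t=-\mu X_t^{4m-1}dt+(1+X_t^2)^m\,dW_t,\qquad\mu\ge0,\quad m=1,2,\dots$$

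Now $\nu=1+2\mu$ and $q=4m-2$. For $m=1$ the blow-up probability has order $\Delta^{\mu+1/2}$, so it remains polynomial for every strength of the cubic drift. For $\mu=0$ the weak order of the Euler, Milstein and Platen schemes is $1/(4m-2)$, which is arbitrarily small for large $m$.

## References

Carbery, A. and Wright, J. (2001), Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Mathematical Research Letters* 8, 233–248.

Conley, T., Hansen, L., Luttmer, E. and Scheinkman, J. (1997), Short-term interest rates as subordinated diffusions, *Review of Financial Studies* 10, 525–577.

Elworthy, K. D., Li, X.-M. and Yor, M. (1999), The importance of strictly local martingales; applications to radial Ornstein–Uhlenbeck processes, *Probability Theory and Related Fields* 115, 325–355.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, vol. II, Wiley.

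Gyöngy, I. (1998), A note on Euler's approximations, *Potential Analysis* 8, 205–216.

Hairer, M., Hutzenthaler, M. and Jentzen, A. (2015), Loss of regularity for Kolmogorov equations, *Annals of Probability* 43, 468–527.

Hutzenthaler, M. and Jentzen, A. (2015), Numerical approximations of stochastic differential equations with non-globally Lipschitz continuous coefficients, *Memoirs of the AMS* 236.

Hutzenthaler, M., Jentzen, A. and Kloeden, P. (2011), Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients, *Proceedings of the Royal Society A* 467, 1563–1576.

Itô, K. and McKean, H. (1965), *Diffusion Processes and Their Sample Paths*, Springer.

Jacquier, A. (2026), Strong rate for one-dimensional driftless continuous strict local martingales, arXiv:2610.39896.

Johnston, T. (2026), Ignoring blow-ups for approximations, arXiv:2611.08208.

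Kloeden, P. and Platen, E. (1999), *Numerical Solution of Stochastic Differential Equations*, Springer.

Lamperti, J. (1960), Criteria for the recurrence or transience of stochastic process I, *Journal of Mathematical Analysis and Applications* 1, 314–330.

Mattingly, J., Stuart, A. and Higham, D. (2002), Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise, *Stochastic Processes and their Applications* 101, 185–232.

Milstein, G. and Tretyakov, M. (2005), Numerical integration of stochastic differential equations with nonglobally Lipschitz coefficients, *SIAM Journal on Numerical Analysis* 43, 1139–1154.

Nicolau, J. (2004), A method for simulating non-linear stochastic differential equations in $\mathbb R^1$, manuscript, Universidade Técnica de Lisboa.

Richter, M. (2002), unpublished manuscript, as reported in Nicolau (2004, appendix 3).

Talay, D. and Tubaro, L. (1990), Expansion of the global error for numerical schemes solving stochastic differential equations, *Stochastic Analysis and Applications* 8, 483–509.

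Tanaka, A. (2026), Initialization-dependent solution selection by the Euler–Maruyama scheme for a degenerate SDE, arXiv:2610.13800.

## Appendix 1

In the appendices, $c$ and $C$ are positive constants that do not depend on $\Delta$, on the starting point, or on the level $\varepsilon$ introduced below. The sign $\asymp$ means that a ratio lies between two such constants.

Let $L=a\partial_x+\frac12b^2\partial_x^2$. The density $\bar p$ is proportional to $b^{-2}\exp\int_0^x2a/b^2$, so (A2) gives (3). With $k=b^2\bar p/2$,

$$LF=(kF')'/\bar p,\qquad k(x)\sim\tfrac12\sigma^2\bar p_\pm|x|^{1-\nu}\quad(x\to\pm\infty).\tag{11}$$

The scale density $1/k$ is not integrable at either end, so $X$ is non-explosive and ergodic.

Write $F\in S^\alpha$ if $F\in C^4$ and $|F^{(j)}|\le C\langle x\rangle^{\alpha-j}$ for $0\le j\le4$. Differentiating $F''=2(LF-aF')/b^2$ and using (A1)–(A2) gives the following rule, for $m=0,1,2$.

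**(R)** If $|F'|\le C\langle x\rangle^{\alpha-1}$, $LF\in C^m$ and $|(LF)^{(j)}|\le C\langle x\rangle^{\alpha+q-j}$ for $0\le j\le m$, then $F\in C^{m+2}$ and $|F^{(j)}|\le C\langle x\rangle^{\alpha-j}$ for $1\le j\le m+2$.

We also use the continuity theorem for Laplace transforms (Feller, 1971, XIII.1, Theorem 2a). If the transforms of measures on $[0,\infty)$ converge to a finite limit for every $\lambda>0$, then the limit is the transform of a measure, and the distribution functions converge at its continuity points.

**Lemma 1** *For each $\lambda>0$ there are positive solutions $\psi^\pm\in S^\nu$ of $L\psi=\lambda\psi$ such that $\psi^\pm(x)\sim|x|^\nu$ as $x\to\pm\infty$ and $\psi^\pm$ is bounded at the other end. The limits (6) exist, are continuous and are positive for $t>0$, and*

$$\int_0^\infty e^{-\lambda t}\,dD_\pm(t)=\psi^\pm(x).$$

*The function $\Sigma=\psi^++\psi^-$ satisfies $\Sigma\asymp\langle x\rangle^\nu$. For $p>0$, $p\ne1$, we have $\Sigma^p\in S^{p\nu}$ and*

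$$(p-1)^{-1}(L-\lambda)\Sigma^p\asymp\langle x\rangle^{p\nu+q}.\tag{12}$$

**Proof.** Let $T_y$ be the hitting time of $y$. There is a positive increasing solution $\psi$ with $E_xe^{-\lambda T_y}=\psi(x)/\psi(y)$ for $x<y$ (Itô and McKean, 1965, section 4.6). The function $k\psi'$ is non-negative and increasing. It tends to zero at $-\infty$, because $\psi$ is bounded there and $1/k$ is not integrable. Hence

$$k\psi'=\lambda I,\qquad I(x)=\int_{-\infty}^x\psi\bar p,$$

and $\psi'=O(|x|^{-q-1})$ at $-\infty$.

For $x\ge0$, integration gives $\psi\le C\langle x\rangle^\nu I$. Thus $I'/I\le C\langle x\rangle^{-q-1}$ and $I(\infty)<\infty$. A suitable multiple $\psi^+$ of $\psi$ therefore has derivative asymptotic to $\nu x^{\nu-1}$ at $+\infty$. Rule (R), with $m=0$ and then $m=2$, gives $\psi^+\in S^\nu$. The construction of $\psi^-$ is symmetric.

Since $\Sigma'/\Sigma\sim\nu/x$ at both ends, (12) follows from

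$$(L-\lambda)\Sigma^p=(p-1)\Sigma^p\Big[\lambda+\tfrac p2\,b^2(\Sigma'/\Sigma)^2\Big].$$

Next, $\ell^\nu E_xe^{-\lambda T_\ell}\to\psi^+(x)$ for all $\lambda>0$. The measures $\ell^\nu P_x(T_\ell\in dt)$ thus converge to a measure $dD_+(t;x)$ with transform $\psi^+(x)$. For $y>x$, comparison of transforms shows that this measure is the convolution of $dD_+(\cdot;y)$ with the law of $T_y$. That law has no atoms and charges every interval $(0,t)$. In particular $D_+$ is continuous.

Finally, $\psi^+(y)/y^\nu\to1$ for every $\lambda$ as $y\to\infty$, so $D_+(t;y)/y^\nu\to1$ for every $t>0$. The convolution formula with $y$ large gives $D_+(t;x)>0$. The same arguments apply to $D_-$. ∎

**Lemma 2** *Let $f\in C^4$ have compact support. Then $\partial_tu=Lu$, the functions $u$, $\partial_tu$ and $\partial_t^2u$ are bounded, and*

$$|\partial_x^ju(t,x)|\le C\langle x\rangle^{-q-j},\qquad1\le j\le4,\quad t\ge0.$$

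*In particular $u(t,x)\to u_\pm(t)$ uniformly in $t$, the $u_\pm$ are Lipschitz, and $u_\pm(0)=0$.*

**Proof.** The semigroup $P_t$ of $X$ preserves bounded continuous functions. Itô's formula, applied to $f$ and $Lf$, gives $\partial_tu=P_tLf$ and $\partial_t^2u=P_tL^2f$.

Let $(F,g)$ be $(P_tf,P_tLf)$ or $(P_tLf,P_tL^2f)$. Then $F(X_s)-\int_0^sg(X_v)\,dv$ is a martingale. Stopping on exit from a bounded interval identifies $F$ with the classical solution of the corresponding two-point boundary problem. So $F\in C^2$ and $LF=g$.

By (11), $kF'$ has finite limits at $\pm\infty$, and these vanish because $F$ is bounded. Integrating $(kF')'=g\bar p$ from either end gives $|F'|\le C\langle x\rangle^{-q-1}$. Now apply (R) with $\alpha=-q$, first to $P_tLf$ with $m=0$, and then to $P_tf$ with $m=2$. ∎

## Appendix 2

We begin with the region above level $R$.

**Lemma 3** *For $x\neq0$,*

$$P_x\big(|\tilde X_{i+1}|\ge2|\tilde X_i|\text{ for all }i\big)\ge1-C(R/|x|)^{q/(2d)}.\tag{13}$$

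*The same holds for $Y$, with $R=1$. Moreover $|\tilde X_i|\to\infty$ almost surely, and $\inf_{|y|\ge\eta}h(y)>0$ for every $\eta>0$.*

**Proof.** For a non-zero polynomial $\phi$ of degree at most $d$, Carbery and Wright (2001) give

$$P(|\phi(Z)|\le t)\le C_d\big(t/\|\phi(Z)\|_2\big)^{1/d}.$$

By (B2), $\|\Psi_\Delta(x,Z)\|_2\ge c|x|(|x|/R)^{q/2}$. A step from $x$ therefore fails to double the modulus with probability at most $C(R/|x|)^{q/(2d)}$. Summing a geometric series gives (13). Condition (B2) passes to the limit, so the argument applies to $Y$.

For fixed $t,v>0$, the probability $P(|\phi(Z)|>t)$ is bounded away from zero over all such $\phi$ with $\operatorname{Var}\phi(Z)\ge v$. When $\|\phi(Z)\|_2$ is large, this follows from the inequality above. The remaining $\phi$ form a compact set of non-constant polynomials, on which the probability is positive and lower semicontinuous.

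With (13), this proves the claim about $h$. It also shows that, for fixed $\Delta$, the probability that $|\tilde X_i|\to\infty$ is bounded away from zero uniformly in the starting point. By the Markov property and Lévy's zero-one law, that probability is one. ∎

Now consider the region below level $R$. Write $r=\langle x\rangle$, $\delta=\delta(x)$ and $\xi=\Psi_\Delta(x,Z)-x$. Call the step *large* if $|\xi|>r/2$, and put

$$QF(x)=E\big[F(x+\xi);\,|\xi|\le r/2\big].$$

**Lemma 4** *Let $\delta\le1$. For every $p\geq1$, a step is large with probability at most $C_p\delta^p$. In particular,*

$$P(|\xi|>r/2)\le CR^{-\nu}r^\nu\delta^4.\tag{14}$$

*If $|F^{(j)}|\le C\langle\cdot\rangle^{\alpha-j}$ for $1\le j\le4$, then*

$$|QF-F-\Delta LF|(x)\le Cr^\alpha\delta^4+|F(x)|\,P(|\xi|>r/2).\tag{15}$$

**Proof.** All norms on polynomials of degree at most $d$ are equivalent. So (A1) and (B1) give $\|\xi-b\sqrt\Delta Z\|_p\le C_pr\delta^2$ and $\|\xi\|_p\le C_pr\delta$. By Markov's inequality,

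$$E\big[|\xi|^j;\,|\xi|>r/2\big]\le C_pr^j\delta^p,\qquad0\le j\le3.$$

Taking $j=0$ and $p=4+2\nu/q$ gives (14). Expanding powers of $\xi$ and using (B1), we also find

$$E\xi=a\Delta+O(r\delta^4),\qquad E\xi^2=b^2\Delta+O(r^2\delta^4),\qquad E\xi^3=O(r^3\delta^4).$$

On $[x-r/2,x+r/2]$ we have $\langle\cdot\rangle\asymp r$. Taylor's formula with fourth order remainder now gives (15). ∎

Fix $\lambda>0$, and put $\beta=e^{-\lambda\Delta}$ and $\theta=\min(\nu,q)/2$. Since $\Delta\le C\delta^2$, Lemma 4 gives

$$\beta QF-F=\Delta(L-\lambda)F+O(r^\alpha\delta^4),\qquad F\in S^\alpha.\tag{16}$$

Let $\varepsilon R\ge1$ and $|x|<\varepsilon R$. Define $\tau$ as the first index $i$ at which either $|\tilde X_i|\ge\varepsilon R$ or the step just taken was large. Let $G$ be the event that $\tau<\infty$ and this last step was not large. On $G$,

$$\varepsilon R\le|\tilde X_\tau|\le2\varepsilon R.$$

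Let $X^\dagger$ be the chain killed at its first large step, with all functions set to zero after killing. Its kernel is $Q$, so

$$E_x\big[\beta^{\tau\wedge n}F(X^\dagger_{\tau\wedge n})\big]=F(x)+E_x\sum_{i<\tau\wedge n}\beta^i(\beta QF-F)(\tilde X_i).\tag{17}$$

Both (16) and (17) also hold with $\lambda=0$, $\beta=1$. We write $r_i$ and $\delta_i$ for the values of $r$ and $\delta$ at $\tilde X_i$.

**Lemma 5** *There is $\varepsilon_0=\varepsilon_0(\lambda)>0$ such that, for $1/R\le\varepsilon\le\varepsilon_0$ and $|x|<\varepsilon R$, we have $E_x\tau<\infty$ and*

$$E_x\sum_{i<\tau}\beta^ir_i^\nu\delta_i^4\le C\varepsilon^q\langle x\rangle^\nu,\qquad E_x\sum_{i<\tau}\beta^i\delta_i^2\le C\langle x\rangle^\theta,\tag{18}$$

$$E_x\big[\beta^\tau|\tilde X_\tau|^\nu;G\big]\le C\langle x\rangle^\nu,\qquad R^\nu E_x[\beta^\tau;G^c]\le C\varepsilon^q\langle x\rangle^\nu,\tag{19}$$

$$E_x\sum_{i<\tau}r_i^\nu\delta_i^4\le C\varepsilon^{\nu+q}R^\nu,\qquad P_x(G^c)\le C\varepsilon^{\nu+q}.\tag{20}$$

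**Proof.** Put $U=\Delta\Sigma^{1+q/\nu}$. On $[-2\varepsilon R,2\varepsilon R]$ we have $\delta^2\le C\varepsilon^q$ and $U\le C\varepsilon^q\Sigma$. For small $\varepsilon_0$, (12) and (16) give, on this interval,

$$\beta QU-U\ge cr^\nu\delta^4,\qquad|\beta Q\Sigma-\Sigma|\le Cr^\nu\delta^4,\qquad\beta Q\Sigma^{\theta/\nu}-\Sigma^{\theta/\nu}\le-c\delta^2.$$

The last inequality and (17) prove the second bound in (18).

For a large constant $A$, the function $F=\Sigma-AU$ satisfies $\beta QF\le F$. After decreasing $\varepsilon_0$, it also satisfies $F\ge\Sigma/2$ on the interval. So (17) yields

$$E_x\big[\beta^{\tau\wedge n}\Sigma(X^\dagger_{\tau\wedge n})\big]\le2\Sigma(x),$$

which implies the first bound in (19). Applying (17) to $U$, and using $U\le C\varepsilon^q\Sigma$ with the last display, gives the first bound in (18).

Since $QU-U\ge\beta QU-U$, we may also apply (17) to $U$ without discount. This gives the first bound in (20), and hence $E_x\tau<\infty$. The two bounds involving $G^c$ follow by summing (14) over $i<\tau$. ∎

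**Proof of proposition 1.** We treat the positive side of the origin. The negative side is handled in the same way.

*Step 1: the three alternatives.* Condition (B1) passes to the limit. Hence Lemma 4 holds for $Y$ on $(0,1)$, with $\Delta=R=1$, $r=y$, $\delta=y^{q/2}$, and with $L$ replaced by

$$L_0=\tfrac12y^{q+2}\partial_y^2+\tfrac{1-\nu}2y^{q+1}\partial_y,\qquad L_0y^\alpha=\tfrac12\alpha(\alpha-\nu)y^{\alpha+q}.$$

A step that is not large preserves the sign. Define $\tau$ and $G$ for $Y$ at a small level $\varepsilon$; now $\tau$ may be infinite. The argument of Lemma 5, with $\beta=1$, $\Sigma=y^\nu$ and $U=y^{\nu+q}$, gives

$$E_y\sum_{i<\tau}Y_i^{\nu+2q}\le C\varepsilon^qy^\nu,\qquad0<y<\varepsilon.\tag{21}$$

So on $\{\tau=\infty\}$ the chain tends to zero through positive values. Applying (17) to $y^\nu$, and summing (14), we obtain

$$E_y[Y_\tau^\nu;G]=y^\nu\big(1+O(\varepsilon^q)\big),\qquad P_y(\tau<\infty)\le C(y/\varepsilon)^\nu.\tag{22}$$

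With $\varepsilon$ fixed, it follows that $1-h_+(y)\le Cy^\nu$.

Together with Lemma 3, this shows that $h+h_++h_-$ is bounded away from zero. By Lévy's zero-one law it equals one. Also $h\ge c$ on $[\varepsilon,2\varepsilon]$ for our fixed $\varepsilon$, so (22) gives $h(y)\ge cy^\nu$ near zero.

It remains to prove that the limits exist. Let $H$ be $h$ or $h_-$. Then $H(y)=EH(\Psi(y,Z))$ and $0\le H(y)\le Cy^\nu$ for $y>0$. Put

$$M=\limsup_{y\downarrow0}H(y)/y^\nu.$$

We may assume $M>0$. Choose $\varepsilon_n\downarrow0$ with $H(\varepsilon_n)/\varepsilon_n^\nu\to M$.

*Step 2: $H$ is almost constant within a few steps of $\varepsilon_n$.* By (5) and (B1),

$$\Psi(y,z)=y+y^\gamma\big(z+\phi_y(z)\big),\tag{23}$$

where $\phi_y$ is a polynomial of degree at most $d$ with coefficients $O(y^{q/2})$. Define

$$H_n(t)=\varepsilon_n^{-\nu}H(\varepsilon_n+t\varepsilon_n^\gamma)$$

when the argument of $H$ lies in $(0,2\varepsilon_n)$, and $H_n(t)=0$ otherwise. These functions are uniformly bounded, $H_n(0)\to M$, and $(H_n-M)^+\to0$ locally uniformly.

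In the coordinate $t$, one step has the form $t\mapsto t+Z+\phi(Z)$, where the coefficients of $\phi$ tend to zero uniformly for bounded $t$. The map $z\mapsto z+\phi(z)$ tends to the identity in $C^1$ on compact sets. So the law of $Z+\phi(Z)$ tends to that of $Z$ in total variation. Leaving $(0,2\varepsilon_n)$ requires a large step, which has probability $o(\varepsilon_n^\nu)$. Therefore

$$H_n(t)=EH_n(t+Z)+o(1)$$

locally uniformly in $t$. Taking $t=0$ gives $EH_n(Z)\to M$, and hence $E|H_n(Z)-M|\to0$. Thus $H_n\to M$ in Lebesgue measure on compact sets. Using the display again, we conclude that $H_n\to M$ locally uniformly.

*Step 3: the overshoot is of the size of one step.* Put

$$\omega(N)=\sup_{z\ge-1}\frac{P(Z>z+N/2)}{P(Z>z)},$$

which tends to zero as $N\to\infty$. For $0<y<\varepsilon$, with $\varepsilon$ small, let $z^*=y^{-q/(4d)}$. On $[-z^*,z^*]$ we have $|\phi_y|,|\phi_y'|\le1/2$. By (23), $\Psi(y,\cdot)$ is increasing there, its slope is at most $2\varepsilon^\gamma$, and $\Psi(y,-1)<\varepsilon$.

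If $\Psi(y,\cdot)$ takes the value $\varepsilon$ in this interval, it does so at a point $z_0\ge-1$. Within the interval, exceeding $\varepsilon+N\varepsilon^\gamma$ then requires $z>z_0+N/2$. Since $P(|Z|>z^*)\le Cy^{\nu+2q}$, in every case

$$P\big(\Psi(y,Z)>\varepsilon+N\varepsilon^\gamma\big)\le\omega(N)\,P\big(\Psi(y,Z)\ge\varepsilon\big)+Cy^{\nu+2q}.$$

Sum this over the steps before $\tau$. By (21) and (22),

$$P_y\big(G,\ Y_\tau>\varepsilon+N\varepsilon^\gamma\big)\le C\big(\omega(N)+\varepsilon^q\big)(y/\varepsilon)^\nu.\tag{24}$$

*Step 4: conclusion.* Take $\varepsilon=\varepsilon_n$ and fix a large $N$. By step 2, (22) and (24), uniformly in $0<y<\varepsilon_n$,

$$H(y)\ge E_y\big[H(Y_\tau);\,G,\ Y_\tau\le\varepsilon_n+N\varepsilon_n^\gamma\big]\ge\big(M-o(1)\big)\big(1-C\omega(N)-C\varepsilon_n^q\big)y^\nu.$$

Let $n\to\infty$ and then $N\to\infty$. This gives $\liminf_{y\downarrow0}H(y)/y^\nu\ge M$. ∎

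## Appendix 3

Recall that $(\sigma^2\Delta)^{\nu/q}=R^{-\nu}$. Outside Lemma 6 we use Lemma 5 with $\lambda=1$.

**Lemma 6** *Fix $x$, and let $\varepsilon=\varepsilon_\Delta\to0$ with $\varepsilon R\to\infty$. The measures*

$$\mu_\Delta^\pm(dt)=E_x\big[|\tilde X_\tau|^\nu;\ G,\ \pm\tilde X_\tau>0,\ \Delta\tau\in dt\big]$$

*satisfy $\mu^\pm_\Delta([0,t])\to D_\pm(t)$ for every $t\geq0$.*

**Proof.** Fix $\lambda>0$. By (16), (17) and (18),

$$E_x\big[\beta^\tau\psi^\pm(\tilde X_\tau);G\big]=\psi^\pm(x)+O(\varepsilon^q).$$

On $G$ we have $|\tilde X_\tau|\ge\varepsilon R\to\infty$, so

$$\psi^\pm(\tilde X_\tau)=|\tilde X_\tau|^\nu\big(1_{\{\pm\tilde X_\tau>0\}}+o(1)\big)$$

uniformly. By (19), the Laplace transform of $\mu_\Delta^\pm$ tends to $\psi^\pm(x)$. Lemma 1 and the continuity theorem finish the proof. ∎

For $f$ as in proposition 4, put $e_j(x)=E_xf(\tilde X_j)-u(j\Delta,x)$.

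**Lemma 7** *In the setting of Lemma 5, uniformly for $j\Delta\le T$,*

$$e_j(x)=E_x\big[e_{j-\tau}(\tilde X_\tau);\,G,\ \tau\le j\big]+O\big(\Delta\langle x\rangle^\theta+\varepsilon^qR^{-\nu}\langle x\rangle^\nu\big).\tag{25}$$

**Proof.** Apply (15) to $u(j\Delta,\cdot)$ with $\alpha=-q$, and expand $u$ in time using Lemma 2. Since $r^{-q}\delta^4+\Delta^2\le C\Delta\delta^2$, and large steps are controlled by (14), we get

$$|e_{j+1}-Qe_j|(x)\le C\big(\Delta\delta^2+R^{-\nu}r^\nu\delta^4\big),\qquad|x|<\varepsilon R.$$

Iterate up to step $\tau\wedge j$, and use $e_0=0$ and (18), noting that $\beta^i\ge e^{-T}$ for $i\le j$. ∎

Take $\varepsilon=\varepsilon_0$ in (19) and (25). For small $\Delta$ we have $\zeta\ge\Delta\tau$, so for $|x|<\varepsilon_0R$,

$$P_x(\zeta\le T)+\max_{j\Delta\le T}|e_j(x)|\le C(\langle x\rangle/R)^\nu+CR^{\theta-q}.\tag{26}$$

For proposition 3, fix $s>0$ and put $v(x)=E_x\exp(-sR^{-\nu}\zeta)$. Define

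$$\overline V=\lim_{\eta\downarrow0}\limsup_{\Delta\to0}\sup_{|x|\le\eta R}v(x),\qquad\underline V=\lim_{\eta\downarrow0}\liminf_{\Delta\to0}\inf_{|x|\le\eta R}v(x).$$

**Lemma 8** *As $\Delta\to0$, the following hold uniformly for $y$ in compact subsets of $\mathbb R\setminus\{0\}$.*

*(i) $P_{Ry}(\zeta\le t)\to h(y)$ for every $t>0$.*

*(ii) For $\pm y>0$, uniformly in $j\Delta\le T$,*

$$e_j(Ry)=-h(y)u_\pm(j\Delta)-h_\mp(y)\big[u_\pm(j\Delta)-u_\mp(j\Delta)\big]+o(1).$$

*(iii) $\underline V+(1-\underline V)h(y)-o(1)\le v(Ry)\le\overline V+(1-\overline V)h(y)+o(1)$.*

**Proof.** Let $y_\Delta\to y\ne0$. Start $\tilde X$ at $Ry_\Delta$ and $Y$ at $y$, with the same variables $Z_i$. By (B3), $\tilde X_i/R\to Y_i\ne0$ almost surely for each $i$.

Given a small $\eta>0$, proposition 1 provides an index $m$ such that, for small $\Delta$, the events

$$\{|\tilde X_m|>R/\eta\},\qquad\{0<\tilde X_m<\eta R\},\qquad\{-\eta R<\tilde X_m<0\}$$

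have probabilities within $\eta$ of $h(y)$, $h_+(y)$ and $h_-(y)$. The probability of reaching $K_\Delta$ within $m$ steps tends to zero. We apply the Markov property at step $m$.

On the first event, (13) shows that the modulus doubles forever with conditional probability $1-O(\eta^{q/(2d)})$. The scheme then stays outside the support of $f$. It reaches $K_\Delta$ within a further time $\Delta(1+\log_2K_\Delta)$, which tends to zero.

On the other two events, (26) bounds the conditional probability of blow-up before $t$ by $C\eta^\nu+o(1)$. For $j\ge m$, (26) and Lemma 2 also show that the conditional expectation of $f(\tilde X_j)$ is $u_\pm(j\Delta)+O(\eta^\nu)+o(1)$, because $|\tilde X_m|\to\infty$. Finally, $v(\tilde X_m)$ lies between the infimum and supremum of $v$ on $[-\eta R,\eta R]$.

Letting $\Delta\to0$ and then $\eta\to0$ proves (i) and (iii) along $y_\Delta$. If $j\to\infty$, it also gives

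$$E_{Ry_\Delta}f(\tilde X_j)=h_+(y)u_+(j\Delta)+h_-(y)u_-(j\Delta)+o(1).$$

If $j$ stays bounded, both sides tend to zero. By passing to subsequences, the formula holds for every choice of $j$ with $j\Delta\le T$. Subtracting $u(j\Delta,Ry_\Delta)=u_\pm(j\Delta)+o(1)$ gives (ii) along $y_\Delta$.

The same argument at step $m$, applied to copies of $Y$ started near $y$, shows that $h$ and $h_\pm$ are continuous. Here one uses that $h\to1$ at infinity and $h_\pm(\pm y)\to1$ as $y\downarrow0$. Since the sequence $y_\Delta$ was arbitrary, local uniformity follows. ∎

**Proof of proposition 2.** Almost sure divergence is part of Lemma 3. Fix $t_0\in(0,T)$. Let $\varepsilon=\varepsilon_\Delta\to0$ so slowly that $\varepsilon R\to\infty$ and the error in Lemma 8(i) is $o(\varepsilon^\nu)$ on $\varepsilon\le|y|\le2\varepsilon$, for $t=t_0$ and $t=T$. For these two values of $t$, proposition 1 gives

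$$R^\nu P_{\tilde X_\tau}(\zeta\le t)=\big(\kappa_\pm+o(1)\big)|\tilde X_\tau|^\nu\qquad\text{on }G\cap\{\pm\tilde X_\tau>0\}.$$

By (19), $R^\nu P_x(G^c,\ \Delta\tau\le T)\to0$. The strong Markov property therefore yields

$$\sum_\pm\kappa_\pm\mu_\Delta^\pm([0,T-t_0])-o(1)\le R^\nu P_x(\zeta\le T)\le\sum_\pm\kappa_\pm\mu^\pm_\Delta([0,T])+o(1).$$

Apply Lemma 6, and then let $t_0\downarrow0$. ∎

**Proof of proposition 3.** Define $w$ by $w(0)=0$ and

$$k(x)w'(x)=\int_{-\infty}^x\bar p-\frac{\nu\sigma^2\kappa_-\bar p_-}{2\Lambda}.$$

By (8), (11) and (R), we have $Lw=1$, $w\in S^\nu$, and $w(x)\sim\kappa_\pm|x|^\nu/\Lambda$ as $x\to\pm\infty$.

Fix a small $\varepsilon$. Formulas (16) and (17) with $\beta=1$, together with (20), give

$$\Delta E_x\tau=E_x[w(\tilde X_\tau);G]-w(x)+O(\varepsilon^{\nu+q}R^\nu).\tag{27}$$

In particular $R^{-\nu}\Delta E_x\tau\le C\varepsilon^\nu$ for all $|x|<\varepsilon R$. Since $\tau^2\le2\sum_{i<\tau}(\tau-i)$, the Markov property gives

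$$E_x(R^{-\nu}\Delta\tau)^2\le C\varepsilon^{2\nu}.$$

Now restrict to $|x|\le\varepsilon^2R$. In the rest of this proof, $o(\varepsilon^\nu)$ is understood uniformly in such $x$, letting first $\Delta\to0$ and then $\varepsilon\to0$. Put

$$B=\exp(-sR^{-\nu}\Delta\tau),\qquad J=E_x\big[h(\tilde X_\tau/R);G\big].$$

By proposition 1 and (20), $J\asymp\varepsilon^\nu$. The asymptotics of $w$ and $h$ turn (27) into $R^{-\nu}\Delta E_x\tau=J/\Lambda+o(\varepsilon^\nu)$. With the second moment bound, this gives

$$E_x[B;G]=1-sJ/\Lambda+o(\varepsilon^\nu),\qquad E_x\big[B\,h(\tilde X_\tau/R);G\big]=J+o(\varepsilon^\nu).$$

Also $v(x)=E_x[B\,v(\tilde X_\tau);G]+O(\varepsilon^{\nu+q})$. Lemma 8(iii) now yields

$$v(x)\le\overline V+J\big[1-\overline V(1+s/\Lambda)\big]+o(\varepsilon^\nu),$$

$$v(x)\ge\underline V+J\big[1-\underline V(1+s/\Lambda)\big]+o(\varepsilon^\nu).$$

Suppose that $\overline V>\Lambda/(\Lambda+s)$. The first bracket is then negative. For small $\varepsilon$ we would have

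$$\limsup_{\Delta\to0}\ \sup_{|x|\le\varepsilon^2R}v(x)<\overline V.$$

This is impossible, because the left side decreases to $\overline V$ as $\varepsilon\downarrow0$. In the same way, the second inequality excludes $\underline V<\Lambda/(\Lambda+s)$. Hence $\overline V=\underline V=\Lambda/(\Lambda+s)$ for every $s>0$, which proves convergence in distribution.

For the moments, take any starting points $x_\Delta$, and pass to a subsequence along which $x_\Delta/R$ converges in $[-\infty,\infty]$. Then $\liminf v(x_\Delta)\ge\underline V$. This follows from the definition if the limit is zero, from Lemma 8(iii) if it is finite and non-zero, and from (13) otherwise.

Consequently there is $t_1$ such that $\inf_xP_x(R^{-\nu}\zeta\le t_1)\ge c$ for all small $\Delta$. By the Markov property, $R^{-\nu}\zeta$ has an exponential tail uniformly in small $\Delta$. All moments therefore converge. ∎

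**Proof of proposition 4.** Let $g_\pm(t)$ be the expression in braces in (10); it is continuous in $t$. Let $\varepsilon=\varepsilon_\Delta\to0$ so slowly that $\varepsilon R\to\infty$ and the error in Lemma 8(ii) is $o(\varepsilon^\nu)$ on $\varepsilon\le|y|\le2\varepsilon$. By proposition 1, on $G\cap\{\pm\tilde X_\tau>0,\ \tau\le n\}$,

$$R^\nu e_{n-\tau}(\tilde X_\tau)=-\big(g_\pm(\Delta\tau)+o(1)\big)|\tilde X_\tau|^\nu.$$

Substituting in (25) gives

$$e_n(x)=-R^{-\nu}\sum_\pm\int_{[0,T]}g_\pm\,d\mu_\Delta^\pm+o(R^{-\nu})+O(\Delta).$$

Lemma 6 now gives (9).

It remains to find $f$ with $\Gamma(f)>0$. Let $f_\ell$ be smooth with compact support, with $0\le f_\ell\le1$ and $f_\ell=1$ on $[-\ell,\ell]$. For $y>m\ge1$, the classical formula for mean hitting times gives

$$E_yT_m=\int_m^y\frac1{k(z)}\Big(\int_z^\infty\bar p\Big)\,dz\le Cm^{-q}.$$

Hence, for $t>0$,

$$P_y(|X_t|>\ell)\le Cm^{-q}/t+P_m\Big(\sup_{s\le t}|X_s|>\ell\Big).$$

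Let $y$, $\ell$ and $m$ tend to infinity in that order. This shows that the function $u_+(t)$ associated with $f_\ell$ tends to one for every $t>0$. The same holds for $u_-(t)$. Since $dD_\pm$ has no atom at $T$, dominated convergence gives

$$\Gamma(f_\ell)\to\kappa_+D_+(T)+\kappa_-D_-(T)>0.\qquad∎$$
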